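# Identification without excitation and logarithmic regret for partially observed linear switched systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost every stable, partially observed linear switched system with Gaussian noise and at least two modes can be identified without excitation from the input. We prove a finite-sample bound for the state matrices (up to signs), the output matrix and both noise covariances. It holds for every causal input, including noise-free feedback, and is of order $\sqrt{\log N/N}$ under random switching and polynomially growing signals. It rests on a rigidity theorem: the innovation covariances of the Kalman filter, as functions of the switching history, determine these matrices. We deduce that, with all matrices unknown, the optimal regret of adaptive LQG control is of order $\log N$ for almost every such system with no more inputs than states. With a single mode, or with more inputs than states, it is at least of order $\sqrt N$.

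## I. Introduction

We study the linear switched system (LSS)

$$x_{t+1}=A_{q_t}x_t+B_{q_t}u_t+\mathbf w_t,\qquad y_t=Cx_t+\mathbf v_t. \tag{1}$$

The input $u_t\in\mathbb R^m$, the output $y_t\in\mathbb R^{n_y}$ and the mode $q_t\in Q=\{1,\dots,n_Q\}$ are observed along one trajectory of length $N$. The state $x_t\in\mathbb R^n$ is hidden. All matrices are unknown, including the covariances $W$ and $V$ of the two noises.

Rácz, Petreczky and Daróczy [1] proved a finite-sample bound for (1) with i.i.d. inputs and modes. They name control design as a purpose of such bounds, and they leave open general switching and dependent, unbounded inputs. We treat all causal inputs. The most demanding is the one a controller produces, which is a function of past observations with no noise added.

**Contribution.** For $n_Q\ge2$ we prove three results, each valid on an open set of stable systems of full Lebesgue measure.

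1. The innovation covariances determine $(\{A_q\},C,W,V)$ up to a change of basis and the signs of the $A_q$ (Theorem 3.1).
2. Maximum likelihood estimates these matrices at a nearly parametric rate under any causal input. The switching may also use feedback, provided all words of a fixed length occur often (Theorem 3.3).
3. Under Markov switching with $m\le n$, the minimax regret against the optimal controller is of order $\log N$ (Theorem 3.5).

Both conditions, $n_Q\ge2$ and $m\le n$, are necessary for logarithmic regret.

**Motivation.** If the state is observed and $u_t=K_{q_t}x_t$, the data reveal only $A_q+B_qK_q$. An adaptive controller must therefore keep exploring, which is the source of the familiar $\sqrt N$ regret. The same obstruction arises with a hidden state and no switching. It disappears when switching and a hidden state occur together.

The scalar case with $C=1$ shows why. Whatever the input, the variance $S_t$ of the prediction error obeys

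$$S_{t+1}=\alpha_{q_t}-\beta_{q_t}/S_t,\qquad \alpha_q=(1+A_q^2)V+W,\quad \beta_q=A_q^2V^2 .$$

With one mode, $S_t$ converges and reveals one number. If $A_1^2\ne A_2^2$, it keeps moving and reveals every $\alpha_q$ and $\beta_q$. This gives $V=(\beta_1-\beta_2)/(\alpha_1-\alpha_2)$, and then $A_q^2$ and $W$. We prove the analogous fact in every dimension, even for a single output.

**Related work: system identification.** The guarantees of [1], [2], [3] for partially observed LSSs use external random inputs. Realization theory is developed in [4], and for stochastic systems without inputs in [5]. Alternating deliberately between suitable regulators is a classical way to restore closed-loop identifiability [6]. Here no condition is placed on the regulator. Using changes of variance to identify a feedback system is an idea from econometrics [7], where the noise variances change between regimes. In (1) they are constant, and the variation comes from the Kalman filter.

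**Related work: regret bounds.** The loss of identifiability under optimal feedback [8] leads to $\sqrt N$ lower bounds for state feedback [9] and for some partially observed systems [10]. Polylogarithmic regret is possible with prior knowledge of $A$ or $B$ [11], or when the comparison policy is assumed to be persistently exciting [12]. Recent work characterizes the structured families of time-invariant systems that allow such rates [13], [14], [15]. For fully observed Markov jump systems, [16] obtains regret $\tilde O(\sqrt N)$, and polylogarithmic regret if the $B_q$ are known.

Section II sets up the problem, Section III presents the results and Section IV concludes. The deferred proofs are in Section V and the Appendix.

## II. Problem setup

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and for the length of a word. The space of real symmetric matrices is $\mathbb S^n$. Finite words over $Q$ are denoted by $v,w$, the empty word by $\epsilon$, and left-infinite words by $\omega$. For $w=w_1\dots w_k$ we put $A_w=A_{w_k}\cdots A_{w_1}$.

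The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and the letters $c,c'$ involve positive constants. These depend only on the compact parameter set at hand and, for Markov switching, on the transition probabilities. Minimizers are chosen measurably.

**Preliminaries on switched systems.**

**Assumption 2.1.**

a) The vectors $x_0,\mathbf w_t\sim\mathcal N(0,W)$ and $\mathbf v_t\sim\mathcal N(0,V)$ are mutually independent, and $W,V\succ0$.

b) $\max_{|w|=k}|A_w|\to0$ as $k\to\infty$.

c) The pair $(q_t,u_t)$ is a measurable function of $y_0,\dots,y_t$ and a random seed $\zeta$ that is independent of $x_0$ and the noises.

Condition b) is stability under arbitrary switching and follows from quadratic stability. Condition c) only expresses causality.

Let $\Theta$ be the set of $\theta=(\{A_q,B_q\},C,W,V)$ satisfying a) and b). It is open and connected, and $|A_w|$ decays exponentially in $|w|$, uniformly on its compact subsets. Put $\theta^\circ=(\{A_q\},C,W,V)$. For an invertible $T$ and signs $\sigma_q=\pm1$, define

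$$(T,\sigma)\cdot\theta=(\{\sigma_qTA_qT^{-1},TB_q\},\,CT^{-1},\,TWT^\top,\,V),$$

$$\operatorname{dist}(\vartheta,\theta)=\inf_{T,\sigma}\big|((T,\sigma)\cdot\vartheta)^\circ-\theta^\circ\big| .$$

Two systems related in this way with all $\sigma_q=1$ are *similar*. They generate the same data.

The Markov parameters are $M_{qw}=CA_wB_q$. An LSS is minimal if it is span-reachable and observable. If two minimal LSSs of dimension $n$ have the same $M_w$ for $|w|\le2n+1$, their matrices $(\{A_q,B_q\},C)$ differ by a change of basis [4].

**Kalman filter.** Put $J=C^\top V^{-1}C$ and

$$\Phi_q(P)=A_q(I+PJ)^{-1},\qquad \mathcal R_q(P)=\Phi_q(P)PA_q^\top+W.$$

Starting from $P_0=W$ and $\hat x_0=0$, the filter is

$$\begin{aligned}
&S_t=CP_tC^\top+V, &&L_t=P_tC^\top S_t^{-1}, &&P_{t+1}=\mathcal R_{q_t}(P_t),\\
&\hat y_t=C\hat x_t,\quad e_t=y_t-\hat y_t, &&\xi_t=\hat x_t+L_te_t, &&\hat x_{t+1}=A_{q_t}\xi_t+B_{q_t}u_t .
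\end{aligned}$$

Given $\zeta,y_0,\dots,y_{t-1}$, the innovation $e_t$ has law $\mathcal N(0,S_t)$. We write $\Phi_t=\Phi_{q_t}(P_t)=A_{q_t}(I-L_tC)$. Direct calculation gives

$$\mathcal R_q(P)-\mathcal R_q(P')=\Phi_q(P)(P-P')\Phi_q(P')^\top. \tag{2}$$

An argument, as in $S_t(\vartheta)$, means that the filter of $\vartheta$ is run on the same data. Since $P_t,S_t,L_t$ depend on the data only through $w=q_0\dots q_{t-1}$, we also write $P_w,S_w,L_w$.

**Lemma 2.1.** *Let $\mathcal K\subset\Theta$ be compact. There are $\rho<1$ and a complex neighbourhood of $\mathcal K$ on which, for all data, the filter variables are holomorphic in the parameter and satisfy:*

*a) $P_t,S_t^{-1},L_t$ are uniformly bounded, and $|\Phi_{t-1}\cdots\Phi_s|\lesssim\rho^{t-s}$;*

*b) $|P_{vw}-P_{v'w}|\lesssim\rho^{|w|}$ for all words $v,v',w$;*

*c) $|\hat x_t|\lesssim Z_t$, where $Z_0=1$ and $Z_{t+1}=\rho Z_t+1+|y_t|+|u_t|$.*

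The proof is in Appendix A. By Cauchy's estimates, the same bounds hold near $\mathcal K$ for parameter derivatives of any fixed order. By b), the limits $P_\omega,S_\omega,L_\omega$ along the suffixes of $\omega$ exist and are analytic on $\Theta$. The matrices $S_w$ and $S_\omega$ depend only on $\theta^\circ$ and are invariant under $(T,\sigma)$.

**Regular systems.** Let $n_Q\ge2$. For a word $w$ of length $k$, let $\mathcal O_w$ have the block rows $C,CA_{w_1},\dots,CA_{w_1\dots w_k}$. Let $\Gamma_w\succ0$ be the covariance of $(y_0,\dots,y_k)$ when $x_0=0$, the input is zero and the modes are $w$. Put $G_w=\mathcal O_w^\top\Gamma_w^{-1}\mathcal O_w$.

Call a subset of $\mathbb S^n$ *rich* if no nonzero polynomial of degree at most $2n^2$ vanishes on it. Call $\theta$ *regular* if the following hold.

- **(R1)** The LSS is minimal. Each $A_q$ is invertible with nonzero trace, and each $B_q$ has full rank. The only symmetric solution of $A_1\Pi A_1^\top=A_2\Pi A_2^\top$ is $\Pi=0$.
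- **(R2)** The sets $\{P_\omega\}$ and $\{G_w\}$ are rich.
- **(R3)** The differentials at $\theta$ of the entries of all $S_\omega$ span a space of the largest dimension that occurs on $\Theta$.

**Lemma 2.2.** *The set $\Theta_{\rm reg}$ of regular systems is open, and $\Theta\setminus\Theta_{\rm reg}$ has Lebesgue measure zero.*

The proof is in Appendix B.

**Maximum likelihood.** The maximum likelihood estimate (MLE) over a compact set is a minimizer, over that set, of

$$\ell_N(\vartheta)=\tfrac12\sum_{t<N}\big[\log\det S_t(\vartheta)+e_t(\vartheta)^\top S_t(\vartheta)^{-1}e_t(\vartheta)\big].$$

The Kullback–Leibler divergence between the conditional laws of $y_t$ under the true $\theta$ and under $\vartheta$ satisfies

$$\mathrm{KL}_t(\vartheta)\asymp|S_t(\vartheta)-S_t(\theta)|^2+|\hat y_t(\vartheta)-\hat y_t(\theta)|^2. \tag{3}$$

**Adaptive control.** In the control problem, $q_t$ is a Markov chain, independent of $x_0$ and the noises, with known transition probabilities $p_{qq'}>0$. This includes the i.i.d. switching of [1]. Azuma's inequality, applied to blocks of length $k$, gives the following fact.

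**(F)** For fixed $k$, every word of length $k$ occurs at least $cN$ times in $q_0\dots q_{N-2}$, except with probability $O(e^{-cN})$.

A policy $\pi$ chooses $u_t$ measurably with respect to the $\sigma$-field $\mathcal F_t$ generated by the modes and outputs up to time $t$ and its own randomness. Its cost and regret are

$$\mathcal J_N(\pi,\theta)=\mathbb E\sum_{t<N}(|y_t|^2+|u_t|^2),\qquad \mathrm{Reg}_N(\pi,\theta)=\mathcal J_N(\pi,\theta)-\inf_{\pi'}\mathcal J_N(\pi',\theta).$$

The infimum includes policies that know $\theta$. Other positive definite weights reduce to these by a change of variables.

Write $\bar X_q=\sum_{q'}p_{qq'}X_{q'}$. Every $\theta\in\Theta$ is mean-square stable, hence mean-square stabilizable and detectable. By [17, Appendix A], the equations

$$\begin{gathered}X_q=C^\top C+K_q^\top K_q+F_q^\top\bar X_qF_q,\qquad F_q=A_q+B_qK_q,\\ K_q=-(I+B_q^\top\bar X_qB_q)^{-1}B_q^\top\bar X_qA_q\end{gathered} \tag{4}$$

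have a unique solution $X_q\succeq0$ for which the operator $\mathcal L:(Y_q)\mapsto(F_q^\top\bar Y_qF_q)$ has spectral radius below one. The linearization of (4) in $X$ is $I-\mathcal L$, so this solution is analytic in $\theta$. From (4),

$$K_q=-B_q^\top\bar X_qF_q,\qquad (I+B_qB_q^\top\bar X_q)F_q=A_q. \tag{5}$$

The common kernel of the $X_q$ lies in $\ker C$ and in every $\ker K_q$, and it is invariant under every $A_q$. Hence $\bar X_q\succ0$ for an observable system. In particular, $K_q$ has rank $\min(m,n)$ for a regular system.

Put $u_t^\theta=K_{q_t}(\theta)\xi_t(\theta)$. For a given policy, let $a_t=\mathbb E|u_t-u_t^\theta|^2$ and $\mathcal D_N=\sum_{t<N}a_t$.

**Lemma 2.3.** *Uniformly over policies and over $\theta$ in a compact subset of $\Theta$,*

$$1+\mathrm{Reg}_N\asymp1+\mathcal D_N,\qquad \sum_{s\le t}\mathbb EZ_s^2\lesssim 1+t+\mathcal D_t .$$

The proof is in Appendix C.

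## III. Main results

We begin with the algebraic fact behind both statistical results.

**Theorem 3.1 (Rigidity).** *Let $\theta\in\Theta_{\rm reg}$ and $\theta'\in\Theta$. If $S_\omega(\theta')=S_\omega(\theta)$ for all $\omega$, then $(\theta')^\circ=((T,\sigma)\cdot\theta)^\circ$ for some $T$ and $\sigma$.*

*Proof.* Primes mark the quantities of $\theta'$.

*Step 1: a polynomial bijection maps $P_\omega$ to $P'_\omega$.* Let $\mu(P)$ be the vector of all minors of $P\in\mathbb S^n$, including the empty minor $1$. Let $\mathcal M$ be the space of functions spanned by its entries. By the Cauchy–Binet formula,

$$\phi_w(P):=\det(\Gamma_w+\mathcal O_wP\mathcal O_w^\top)=\det\Gamma_w\,\det(I+G_wP)=\det\Gamma_w\,\langle\mu(G_w),\mu(P)\rangle .$$

Thus $\phi_w\in\mathcal M$. It is the determinant of the output covariance when $x_0$ has covariance $P$. That determinant is the product of the determinants of the innovation covariances, so

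$$\phi_w(P_\omega)=\prod_{j=0}^{|w|}\det S_{\omega w_1\dots w_j}=\phi'_w(P'_\omega). \tag{6}$$

By (R2), each of the families $\{\mu(G_w)\}$ and $\{\mu(P_\omega)\}$ has the same span as $\mu(\mathbb S^n)$. The array (6), indexed by $(w,\omega)$, therefore has rank $\dim\mathcal M$. This forces both $\{\phi_w\}$ and $\{\phi'_w\}$ to span $\mathcal M$. So, as $f$ ranges over $\mathcal M$, the functions $\omega\mapsto f(P_\omega)$ and $\omega\mapsto f(P'_\omega)$ range over the same space.

Apply this to the matrix entries. We obtain polynomial maps $\Psi,\Psi'$ of $\mathbb S^n$, of degree at most $n$, with $P'_\omega=\Psi(P_\omega)$ and $P_\omega=\Psi'(P'_\omega)$. Richness extends identities of degree at most $n^2$ from $\{P_\omega\}$ to $\mathbb S^n$. Hence $\Psi'\circ\Psi=\mathrm{id}$, and $f\circ\Psi\in\mathcal M$ for every $f\in\mathcal M$.

The first identity shows that $\Psi$ has an open image, on which $\Psi\circ\Psi'=\mathrm{id}$. Thus $\Psi'=\Psi^{-1}$. Since $\mathcal M$ is finite-dimensional, it is also invariant under composition with $\Psi^{-1}$.

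*Step 2: the bijection is affine.* Let $\Delta\in\mathbb S^n$ have rank one. Every function in $\mathcal M$ is affine along the line $P+s\Delta$. This applies to the entries of $\Psi$, so $\Psi(P+s\Delta)=\Psi(P)+s\Delta'$ for some $\Delta'\ne0$. It also applies to the $2\times2$ minors of $\Psi$, so $\Delta'$ has rank one. The same holds for $\Psi^{-1}$.

Hua's theorem [18] states that, for $n\ge2$, a bijection of $\mathbb S^n$ that preserves rank-one differences in both directions has the form

$$\Psi(P)=\pm TPT^\top+\Pi ,$$

with $T$ invertible and $\Pi$ symmetric. For $n=1$ this form is immediate. After a change of basis in $\theta'$, we may assume $T=I$.

*Step 3: the output matrices agree.* If $Y\Delta Y^\top=Y'\Delta Y'^\top$ for all symmetric $\Delta$, then $Y'=\pm Y$. Indeed, $\Delta=xx^\top$ gives $Y'x=\pm Yx$ for each $x$, and a vector space is not the union of two proper subspaces.

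By richness, $CPC^\top+V=C'(\pm P+\Pi)C'^\top+V'$ for all $P$. Since $C\ne0$, the sign is $+$ and $C'=\pm C$. The change of basis $-I$ lets us assume $C'=C$.

*Step 4: the shift $\Pi$ vanishes.* Since $P_{\omega q}=\mathcal R_q(P_\omega)$, the identity

$$\mathcal R'_q(P+\Pi)=\mathcal R_q(P)+\Pi \tag{7}$$

holds at every $P_\omega$. After clearing denominators it has degree at most $2n$, so it is an identity of rational functions.

Differentiate it using (2). By the observation in Step 3, $\Phi'_q(P+\Pi)=\sigma_q\Phi_q(P)$ near any fixed $P_\omega$, with a constant sign $\sigma_q$. Thus $A'_q$ is invertible, and taking inverses gives

$$(I+(P+\Pi)J')(A'_q)^{-1}=\sigma_q(I+PJ)A_q^{-1}.$$

Both sides are affine in $P$, so this holds at $P=0$. Therefore $\Lambda=I+\Pi J'$ is invertible and $A'_q=\sigma_qA_q\Lambda$. We may now evaluate (7) at $P=0$:

$$A_q(\Pi\Lambda^\top)A_q^\top=W+\Pi-W' .$$

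The right side does not depend on $q$, and $\Pi\Lambda^\top=\Pi+\Pi J'\Pi$ is symmetric. By (R1), $\Pi\Lambda^\top=0$, so $\Pi=0$. It follows that $A'_q=\sigma_qA_q$, $W'=W$ and $V'=V$. ∎

We need a quantitative version. The tangent space at $\theta^\circ$ to the changes of basis is

$$\mathcal T_\theta=\{(\{YA_q-A_qY\},\,-CY,\,YW+WY^\top,\,0):Y\in\mathbb R^{n\times n}\}.$$

It has dimension $n^2$ when $\theta$ is observable. Near a regular $\theta_0$ we fix the basis by working in the ball

$$\mathcal B_r(\theta_0)=\{\vartheta:|\vartheta-\theta_0|\le r,\ \ \vartheta^\circ-\theta_0^\circ\perp\mathcal T_{\theta_0}\}.$$

**Lemma 3.2.** *a) For compact $\mathcal K\subset\Theta_{\rm reg}$ there are $k$ and $c>0$ with the following property. For all $\theta,\vartheta\in\mathcal K$, some word $w$ of length $k$ satisfies*

$$|S_{vw}(\vartheta)-S_{vw}(\theta)|\ge c\operatorname{dist}(\vartheta,\theta)\qquad\text{for every word } v .$$

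*b) For regular $\theta_0$ and small $r$, the same holds on $\mathcal B_r(\theta_0)$ with $|\vartheta^\circ-\theta^\circ|$ in place of $\operatorname{dist}(\vartheta,\theta)$.*

The proof is in Section V.

**Theorem 3.3 (Identification under any input).** *Let $\mathcal K\subset\Theta_{\rm reg}$ be compact, and let $k$ be as in Lemma 3.2. Let $N_{\min}$ be the smallest number of occurrences of a word of length $k$ in $q_0\dots q_{N-2}$, and put*

$$E_N=N+\sum_{t<N}(|u_t|^2+|y_t|^2).$$

*There is a constant $c_{\mathcal K}$ such that, for every $\theta\in\mathcal K$, every experiment satisfying Assumption 2.1, every $N\ge2$ and every $\delta\in(0,1)$, the MLE $\hat\theta$ over $\mathcal K$ satisfies*

$$\mathbb P\left[\operatorname{dist}(\hat\theta,\theta)\le c_{\mathcal K}\sqrt{\frac{\log(E_N/\delta)}{N_{\min}}}\,\right]\ge1-\delta .$$

*Proof.* We use the standard square-root likelihood argument, as in [19]. Let $b_t(\vartheta)$ be minus the logarithm of the Hellinger affinity between the conditional laws of $y_t$ under $\theta$ and $\vartheta$. With $S=S_t(\theta)$ and $S'=S_t(\vartheta)$, strong concavity of $\log\det$ on bounded sets gives

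$$b_t(\vartheta)\ge\tfrac12\log\det\tfrac{S+S'}2-\tfrac14\log\det S-\tfrac14\log\det S'\ge c|S-S'|^2 .$$

This bound does not involve the conditional means, and hence does not involve the input.

The variable $\exp\big(\frac12\ell_N(\theta)-\frac12\ell_N(\vartheta)+\sum_{t<N}b_t(\vartheta)\big)$ has mean one. Put $\Sigma(\vartheta)=\sum_{t<N}|S_t(\vartheta)-S_t(\theta)|^2$. For fixed $\vartheta$, Markov's inequality gives, with probability at least $1-\delta'$,

$$c\,\Sigma(\vartheta)\le\tfrac12\big(\ell_N(\vartheta)-\ell_N(\theta)\big)+\log(1/\delta'). \tag{8}$$

For each $j\ge1$ take a $2^{-j}$-net of $\mathcal K$ with at most $e^{c'j}$ points, and use $\delta'=\delta2^{-j}e^{-c'j}$ on it. With probability at least $1-\delta$, (8) holds on all the nets.

By Lemma 2.1, $\ell_N$ and $\Sigma$ have Lipschitz constants $\lesssim\sum_{t<N}(Z_t+|y_t|)^2\lesssim E_N$. Apply (8) at the point nearest to $\hat\theta$ in the net with $j=\lceil\log_2E_N\rceil$. Since $\ell_N(\hat\theta)\le\ell_N(\theta)$, we get $\Sigma(\hat\theta)\lesssim\log(E_N/\delta)$. Finally, Lemma 3.2 a) gives $\Sigma(\hat\theta)\gtrsim N_{\min}\operatorname{dist}(\hat\theta,\theta)^2$. ∎

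We turn to control. Given a ball $\mathcal B=\mathcal B_r(\theta_0)$ and an integer $t_0\ge1$, the *local policy* is certainty equivalence on doubling epochs:

1. For $t<t_0$, the entries of $u_t$ are independent random signs.
2. At time $t_i=2^it_0$, compute the minimizer $\vartheta_i$ of $\ell_{t_i}$ over $\mathcal B$.
3. For $t_i\le t<t_{i+1}$, apply $u_t=u_t^{\vartheta_i}$, with no added noise.

**Lemma 3.4.** *Let $m\le n$, let $\theta_0$ be regular and let $r$ be small enough. There is $\gamma>2$ such that, uniformly in $\theta\in\mathcal B$ and $t_0$, the local policy satisfies*

$$\sup_t\mathbb E(Z_t+|e_t|)^\gamma\lesssim1,\qquad \mathcal D_N\lesssim t_0+\log N .$$

The proof is in Section V.

**Theorem 3.5 (Optimal regret).** *For compact $\mathcal K\subset\Theta$, let $\mathrm{Reg}_N(\mathcal K)=\inf_\pi\sup_{\theta\in\mathcal K}\mathrm{Reg}_N(\pi,\theta)$. The following hold for all large $N$.*

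*a) If $n_Q\ge2$, $m\le n$ and $\mathcal K\subset\Theta_{\rm reg}$, then $\mathrm{Reg}_N(\mathcal K)\lesssim\log N$.*

*b) If $\mathcal K$ has an interior point, then $\mathrm{Reg}_N(\mathcal K)\gtrsim\log N$.*

*c) If $\mathcal K$ has an interior point, and $n_Q=1$ or $m>n$, then $\mathrm{Reg}_N(\mathcal K)\gtrsim\sqrt N$.*

*Proof of a).* For $\theta_0\in\mathcal K$ take the ball $\mathcal B$ of Lemma 3.4. Let $U$ be the interior of the set of systems similar to an element of $\mathcal B$. It is invariant under similarity, and it contains $\theta_0$ by the inverse function theorem. Hence $\mathcal K$ is a union of finitely many compact sets $\mathcal K_j\subset U_j$, with associated balls $\mathcal B_j$.

*Choosing a ball.* Apply random signs for $t_0$ steps, and compute the MLE $\hat\theta$ over $\mathcal K$. For $1\le|w|\le2n+1$, let $\widehat M_w$ be the average of $y_tu_{t-|w|}^\top$ over the times $t<t_0$ with $q_{t-|w|}\dots q_{t-1}=w$, or zero if there are none. Up to normalization, these are the empirical Markov parameters of [1]. Let $\tilde\theta\in\mathcal K$ minimize

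$$f(\vartheta)=\operatorname{dist}(\hat\theta,\vartheta)+\max_w|\widehat M_w-M_w(\vartheta)|,$$

and choose $j$ with $\tilde\theta\in\mathcal K_j$.

We claim that there is $\varepsilon>0$ such that $f(\theta)\le\varepsilon$ implies $\theta\in U_j$. Otherwise, since $f(\tilde\theta)\le f(\theta)$, compactness yields $\tilde\theta\in\mathcal K_j$ and $\theta\in\mathcal K\setminus U_j$ with the same $S_\omega$ and the same $M_w$ for $|w|\le2n+1$. By Theorem 3.1, after a change of basis, $\theta^\circ$ and $\tilde\theta^\circ$ differ only in the signs of the $A_q$. The Markov parameters determine the traces of the $A_q$, which are nonzero, so the signs agree. Observability then shows that the $B_q$ agree. Thus $\theta$ is similar to $\tilde\theta\in U_j$, a contradiction.

Next, $\mathbb P[f(\theta)>\varepsilon]\lesssim e^{-ct_0}$. For the first term of $f$, use Theorem 3.3 with $\delta=e^{-c't_0}$ and small $c'$, together with (F) and $\mathbb EE_{t_0}\lesssim t_0$. For the second, condition on modes satisfying (F). Each entry of $\widehat M_w$ is then unbiased. It is a quadratic form of operator norm $O(1/t_0)$ in $O(t_0)$ independent standard Gaussian or sign variables. The Hanson–Wright inequality [20] gives the bound.

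*The policy.* Let $\gamma$ be the smallest exponent from Lemma 3.4 among the balls, and put $\kappa=2/(\gamma-2)$. From time $t_0$ on, run the local policy of $\mathcal B_j$. If at some time $\tau\ge t_0$ it proposes an input of norm above $N^\kappa$, apply zero input from then on. By Lemma 2.3, it suffices to bound $\mathcal D_N$.

Fix $j$ with $\theta\in U_j$. By similarity we may assume $\theta\in\mathcal B_j$. On the event that $j$ is chosen, the trajectory before $\tau$ agrees with that of the local policy of $\mathcal B_j$ run unconditionally. These times contribute $O(t_0+\log N)$ by Lemma 3.4.

Put $Z'_t=Z_t+|e_t|$ along that unconditional trajectory. We have $Z'_\tau\ge cN^\kappa$. By stability, the times from $\tau$ on contribute $O(N+(Z'_\tau)^2)$ conditionally on $\mathcal F_\tau$. Their expected contribution is therefore at most a constant times

$$N\sum_{t<N}\mathbb E\big[(Z'_t)^2\,\mathbf 1\{Z'_t\ge cN^\kappa\}\big]\lesssim N^{2-\kappa(\gamma-2)}=1 .$$

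We sum these bounds over the finitely many $j$.

It remains to treat the event that the chosen $U_j$ misses $\theta$. All inputs are $O(N^\kappa)$, so $\sum_{t<N}|u_t-u_t^\theta|^2$ has $L^2$ norm $O(N^{1+2\kappa})$. By Cauchy–Schwarz, this event contributes $O(N^{1+2\kappa}e^{-ct_0/2})$. Taking $t_0$ to be a large multiple of $\log N$ proves a). Parts b) and c) are proved in Section V. ∎

**Discussion.** When $N_{\min}\gtrsim N$ and $E_N$ grows polynomially, Theorem 3.3 gives the rate $\sqrt{\log(N/\delta)/N}$. The input enters only through a logarithm.

The two omissions in that theorem are unavoidable. A zero input says nothing about the $B_q$. As for the signs, suppose $m=n$ and $u_t=H_{q_t}\xi_t$ with invertible $H_q$. Replacing $(A_q,B_q)$ by $(-A_q,\,B_q+2A_qH_q^{-1})$ leaves the law of the data unchanged. In Theorem 3.5 the initial $O(\log N)$ random inputs resolve the signs. After that, the feedback itself excites the $B_q$.

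The policy uses $\mathcal K$ and $N$. Knowledge of $\mathcal K$ can be dropped at an arbitrarily small price. Given any $g(N)\to\infty$, let the compact set exhaust $\Theta_{\rm reg}$ slowly enough with $N$. The regret is then $O(g(N)\log N)$ at every regular system.

The constants and the word length $k$ come from compactness and are not explicit. The likelihood is not convex, and we make no claim about computational cost.

**Comparison with related results.** The bound of [1] has explicit constants and allows bounded non-Gaussian noise. It requires bounded i.i.d. inputs, independent i.i.d. switching and a contraction rate below $1/n_Q$. Theorem 3.3 removes these three requirements for regular Gaussian systems, and it also recovers $W$ and $V$.

In contrast to the polylogarithmic bounds of [11] and [16], Theorem 3.5 a) assumes that no system matrix is known. In contrast to [12], excitation by the optimal controller is proved rather than assumed. The criteria of [13], [14], [15] concern time-invariant systems. Part c) shows that, in our model, no time-invariant family with nonempty interior has logarithmic regret. Selecting a local region at logarithmic cost before learning within it is a device also used in [14].

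## IV. Conclusions and future work

Switching keeps the Riccati recursion of a partially observed system in motion, and this motion determines the open-loop dynamics up to signs. Feedback cannot conceal it. The consequences are a finite-sample bound for every causal input and logarithmic optimal regret for almost every system with $n_Q\ge2$ and $m\le n$. Explicit constants, dwell-time constraints, mode-dependent noise and unstable plants remain open.

## V. Remaining proofs

We use the following small-ball bound twice. If a Gaussian vector has variance at least $s^2$ in some direction, its norm is at least $s/4$ with probability at least $3/4$, whatever its mean.

**Proof of Lemma 3.2.** We work in the space of the $\theta^\circ$. First we show that, at a regular $\theta$,

$$\partial_hS_\omega=0\ \text{ for all }\omega\quad\Longrightarrow\quad h\in\mathcal T_\theta. \tag{9}$$

Choose finitely many entries of the $S_\omega$ whose differentials at $\theta$ form a basis of the span in (R3). They remain independent nearby, and by maximality they remain a basis. So all $S_\omega$ are constant on the local level manifold of these entries through $\theta^\circ$.

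By Theorem 3.1, this manifold lies in finitely many smooth images of $GL_n$, so its dimension is at most $n^2$. Its tangent space is the set of $h$ on the left of (9). That space contains $\mathcal T_\theta$, which has dimension $n^2$. This proves (9).

Suppose a) fails for $k=j$ and $c=1/j$, for every $j$. Take counterexamples $\theta_j\to\theta$ and $\vartheta_j\to\vartheta$ along a subsequence, and put $d_j=\operatorname{dist}(\vartheta_j,\theta_j)>0$. For every $\omega$ there are finite words $\omega_j$, ending in the last $j$ letters of $\omega$, such that

$$|S_{\omega_j}(\vartheta_j)-S_{\omega_j}(\theta_j)|<d_j/j. \tag{10}$$

By Lemma 2.1, $S_{\omega_j}\to S_\omega$ in $C^2$ on compact sets. Hence $S_\omega(\vartheta)=S_\omega(\theta)$ for all $\omega$, and Theorem 3.1 gives $d_j\to0$.

For large $j$ the infimum defining $d_j$ is attained, because the component $TWT^\top$ confines near-minimizers to a compact subset of $GL_n$. Write the nearest point as $\theta_j^\circ+h_j$. Then $|h_j|=d_j$, and $h_j$ is orthogonal to the space $\mathcal T$ at that point. A limit point $h$ of $h_j/d_j$ is thus a unit vector orthogonal to $\mathcal T_\theta$. Dividing (10) by $d_j$ gives $\partial_hS_\omega(\theta)=0$ for all $\omega$, contradicting (9).

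For b), repeat the last step with $r=1/j$ and $h_j=\vartheta_j^\circ-\theta_j^\circ$. ∎

**Proof of Lemma 3.4.** Apply Lemma 2.1 to a fixed compact neighbourhood of $\theta_0$. The constants in Steps 1 and 2 then do not depend on $r$.

*Step 1: stability.* For $t_i\le t<t_{i+1}$, the deviation $\Delta_t=u_t-u_t^\theta$ satisfies

$$|\Delta_t|\lesssim|\vartheta_i-\theta|(Z_t+|e_t|)\lesssim r(Z_t+|e_t|). \tag{11}$$

Moreover, $\xi_{t+1}=F_{q_t}\xi_t+B_{q_t}\Delta_t+L_{t+1}e_{t+1}$ and $|y_t|+|u_t|\lesssim|\xi_t|+|e_t|+|\Delta_t|$.

At $\theta_0$, let $Y=\sum_{j\ge0}\mathcal L^j(I,\dots,I)$ and $|x|_q^2=x^\top Y_qx$. Then $\sum_{q'}p_{qq'}|F_qx|_{q'}^2=|x|_q^2-|x|^2$. By continuity there are $\gamma>2$ and $\lambda_0<1$ such that, for all $\theta$ near $\theta_0$,

$$\Big(\sum_{q'}p_{qq'}|F_qx|_{q'}^\gamma\Big)^{1/\gamma}\le\lambda_0|x|_q .$$

For $\eta\in(0,1)$ put $\mathcal V_t=|\xi_t|_{q_t}+\eta Z_t+|e_t|$. Then

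$$\mathcal V_{t+1}\le|F_{q_t}\xi_t|_{q_{t+1}}+\eta\rho Z_t+O\big(\eta|\xi_t|+\eta|e_t|+|\Delta_t|+|e_{t+1}|+1\big).$$

Choose $\eta$ small and then $r$ small. Minkowski's inequality gives $\lambda_1<1$ with

$$\mathbb E[\mathcal V_{t+1}^\gamma\mid\mathcal F_t]^{1/\gamma}\le\lambda_1\mathcal V_t+c\qquad(t\ge t_0). \tag{12}$$

We have $\mathcal V_t\asymp Z_t+|e_t|$. Up to time $t_0$ its moments are bounded, because the system is stable and the earlier inputs are bounded. So (12) proves the first assertion. Iterating (12) also gives $b>1$ and $\lambda<1$ such that

$$\mathbb E[\mathcal V_{t+l}\mid\mathcal F_t]\le\lambda\max(\mathcal V_t,b)\qquad(t\ge t_0,\ l\ge1). \tag{13}$$

*Step 2: the feedback excites the input matrices.* Replacing each $B_q$ by $B_q+H_q$ in the filter changes $\hat x_t$ by $d_t$, where

$$d_0=0,\qquad d_{t+1}=\Phi_td_t+H_{q_t}u_t,\qquad |d_t|\lesssim|H|Z_t .$$

We show that, for some $l$ and all small $r$,

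$$\mathbb E\Big[\sum_{s=t+1}^{t+l}\frac{|Cd_s|^2}{Z_s^2}\,\Big|\,\mathcal F_t\Big]\gtrsim|H|^2\quad\text{on }\{\mathcal V_t\le b\},\quad t\ge t_0. \tag{14}$$

Under the exact input $u_t^\theta$ we would have

$$d_{t+1}=\Phi_td_t+H_{q_t}K_{q_t}\xi_t,\qquad \xi_{t+1}=F_{q_t}\xi_t+L_{t+1}e_{t+1}. \tag{15}$$

In (15), consider an innovation that arrives after the history $\omega$ and is followed by the modes $w$. Its coefficient $D_{\omega,w}$ in $d$ satisfies

$$D_{\omega,\epsilon}=0,\qquad D_{\omega,wq}=A_q(I-L_{\omega w}C)D_{\omega,w}+H_qK_qF_wL_\omega .$$

Suppose that $CD_{\omega,w}=0$ at $\theta_0$ for all $\omega,w$. The recursion then gives $D_{\omega,w}=\Xi_wL_\omega$, where

$$\Xi_w=\sum_{w=w'qw''}A_{w''}H_qK_qF_{w'} .$$

The columns of the $L_\omega$ span $\mathbb R^n$. Indeed, if $x^\top P_\omega C^\top=0$ for all $\omega$, richness gives $x^\top PC^\top=0$ for all symmetric $P$, so $x=0$. Hence $C\Xi_w=0$ for all $w$.

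Since $\Xi_{qw}=A_wH_qK_q+\Xi_wF_q$, we get $CA_wH_qK_q=0$ for all $w$. Observability gives $H_qK_q=0$. Because $m\le n$, the matrix $K_q$ has full row rank, so $H=0$.

Now use compactness of the unit sphere and Lemma 2.1 b). There is $l$ such that, for $\theta$ near $\theta_0$ and $|H|=1$, some words $v,w$ with $|vw|<l$ satisfy $|CD_{v'v,w}|\ge c$ for every finite word $v'$.

Given $\mathcal F_t$, the modes $q_{t+1}q_{t+2}\dots$ begin with $vw$ with probability $\gtrsim1$. Condition on such modes and put $s=t+1+|vw|$. The future innovations are then independent Gaussians. Let $d_s^*$ be obtained from (15), started at the actual $(d_t,\xi_t)$ and driven by these innovations. The small-ball bound gives $|Cd_s^*|\ge c'$ with probability at least $3/4$.

Also with probability at least $3/4$, the next $l$ innovations are bounded by a constant. On this event, if $\mathcal V_t\le b$, then $Z$ stays bounded throughout the window, and (11) gives $|d_s-d_s^*|\lesssim r$. For small $r$ this proves (14). We now fix $r$, small enough also for Lemma 3.2 b).

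*Step 3: the information grows linearly.* Let $i\ge1$. We show that, except with probability $O(1/t_i)$,

$$\sum_{t<t_i}\mathrm{KL}_t(\vartheta)\gtrsim t_i|\vartheta-\theta|^2\qquad\text{for all }\vartheta\in\mathcal B. \tag{16}$$

We may assume that $t_i$ is large. Split $[t_0,t_i)$ into blocks of length $l$, and call a block good if $\mathcal V\le b$ at its start. Let $\nu_j$ count the good blocks among the first $j$. Since $\mathcal V\ge\eta$, (13) shows that

$$\lambda^{-j}(\eta/b)^{\nu_j}\,\mathcal V_{t_0+jl}$$

is a supermartingale. By Markov's inequality, a fixed positive fraction of the blocks is good, except with exponentially small probability.

The block sums in (14) are bounded quadratic forms in $H$. Their total differs from the sum of their conditional means by a matrix martingale with second moment $O(t_i)$. By Chebyshev's inequality, except with probability $O(1/t_i)$,

$$\sum_{t<t_i}|Cd_t|^2/Z_t^2\gtrsim t_i|H|^2\qquad\text{for all }H .$$

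By Lemma 3.2 b) and (F), except with exponentially small probability,

$$\sum_{t<t_i}|S_t(\vartheta)-S_t(\theta)|^2\gtrsim t_i|\vartheta^\circ-\theta^\circ|^2\qquad\text{for all }\vartheta\in\mathcal B.$$

For $H_q=B_q(\vartheta)-B_q(\theta)$, Lemma 2.1 and $Z_t\ge1$ give

$$|Cd_t|/Z_t\lesssim|\hat y_t(\vartheta)-\hat y_t(\theta)|+|\vartheta^\circ-\theta^\circ| .$$

The last three displays and (3) prove (16).

*Step 4: estimation error and cost.* Write $\ell_{t_i}(\vartheta)-\ell_{t_i}(\theta)=\sum_{t<t_i}\mathrm{KL}_t(\vartheta)+\Upsilon(\vartheta)$. Here $\Upsilon(\vartheta)$ is the sum of the martingale differences

$$e_t^\top S_t(\vartheta)^{-1}\big(\hat y_t-\hat y_t(\vartheta)\big)+\tfrac12\operatorname{tr}\big[(S_t(\vartheta)^{-1}-S_t^{-1})(e_te_t^\top-S_t)\big].$$

By Lemma 2.1, every derivative of $\Upsilon$ of fixed order has second moment $\lesssim\sum_{t<t_i}\mathbb EZ_t^2\lesssim t_i$. Sobolev's inequality on $\mathcal B$ gives $\mathbb E\sup_{\mathcal B}|\nabla\Upsilon|^2\lesssim t_i$.

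We have $\Upsilon(\theta)=0$ and $\ell_{t_i}(\vartheta_i)\le\ell_{t_i}(\theta)$. So on the event (16), $t_i|\vartheta_i-\theta|\lesssim\sup_{\mathcal B}|\nabla\Upsilon|$. Therefore $\mathbb E|\vartheta_i-\theta|^2\lesssim1/t_i$.

By (12), $\mathbb E[\mathcal V_t^2\mid\mathcal F_{t_i}]\lesssim1+\lambda_1^{t-t_i}\mathcal V_{t_i}^2$. Together with (11), this gives

$$\sum_{t_i\le t<t_{i+1}}a_t\lesssim t_i\,\mathbb E|\vartheta_i-\theta|^2+\mathbb E\mathcal V_{t_i}^2\lesssim1\qquad(i\ge1).$$

There are $O(\log N)$ epochs, and the times before $t_1$ contribute $O(t_0)$. ∎

**Proof of Theorem 3.5 b) and c).** Fix a policy. By Lemma 2.3 it suffices to bound $\sup_{\mathcal K}\mathcal D_N$ from below, and we may assume $\mathcal D_N\le\sqrt N$ throughout $\mathcal K$.

*A two-point bound.* Call a smooth curve $\theta_z$ in the interior of $\mathcal K$ *sensitive* if $\partial_z(K_qL_\omega)\ne0$ at $z=0$ for some $q,\omega$. For such a curve, small $z,z'$ and large $t$, we claim that

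$$\sum_{s\le t}\mathbb E_{\theta_z}\mathrm{KL}_s(\theta_{z'})\le c\quad\Longrightarrow\quad a_t(\theta_z)+a_t(\theta_{z'})\gtrsim(z-z')^2. \tag{17}$$

The coefficient of $y_t$ in $u_t^{\theta_z}$ is $K_{q_t}L_t$ evaluated at $\theta_z$. Suppose $q_0\dots q_t$ ends with a long enough fixed suffix of $\omega q$. By Lemma 2.1, the coefficients at $z$ and $z'$ then differ by $\gtrsim|z-z'|$. So the small-ball bound gives a constant $p_0>0$ with

$$\mathbb P_{\theta_z}\big[|u_t^{\theta_z}-u_t^{\theta_{z'}}|\ge c'|z-z'|\big]\ge p_0 .$$

On this event $u_t$ is at distance at least $c'|z-z'|/2$ from one of the two inputs. The sum in (17) is the divergence between the two laws of the data up to time $t$. For small $c$, Pinsker's inequality bounds their total variation distance by $p_0/2$. This proves (17).

*Part b).* In view of c), assume $n_Q\ge2$, and take a regular interior point. With $\theta^\circ$ fixed, the gains $K_q$ are analytic functions of the $B_q$. They vanish when all $B_q=0$ but not at the chosen point. After moving the point slightly, some $K_q$ therefore has a nonzero derivative along a line $\theta_z$ on which only the input matrices vary. The $L_\omega$ are constant on this line and their columns span $\mathbb R^n$, so the line is sensitive.

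Let $\sqrt N\le t<N$. By (3) and Lemmas 2.1 and 2.3, the sum in (17) is $\lesssim(z-z')^2t$. Take $z'=z+c'/\sqrt t$ with small $c'$, and integrate over $z\in[0,z_0]$ for a small fixed $z_0$. This gives $\int_0^{2z_0}a_t(\theta_z)\,dz\gtrsim1/t$. Summing over $t$ proves b).

*Part c).* We adapt the perturbations of [9], [10]. Take an observable interior point $\theta_0$ with $A_1$ invertible, and fix $\omega$. By (5), $\bar X_1F_1$ is invertible, so some $x$ satisfies $x^\top\bar X_1F_1L_\omega\ne0$. Let $b\in\mathbb R^m$ be a unit vector, chosen in $\ker B_1$ if $m>n$. Put $H=xb^\top$ and

$$A_1(z)=A_1-zHK_1,\qquad B_1(z)=B_1+zH .$$

If $m>n$, then $HK_1=0$ by (5), and we change nothing else. Otherwise $n_Q=1$, and we also put

$$W(z)=P_\omega-A_1(z)(I+P_\omega J)^{-1}P_\omega A_1(z)^\top .$$

This keeps $P_\omega$ a fixed point of $\mathcal R_1$, whose positive definite fixed point is unique. In both cases the limit covariances and filter gains do not depend on $z$, and $A_q(z)+B_q(z)K_q=F_q$.

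Differentiate (4) at $z=0$ and use (5). We get $\dot X=\mathcal L\dot X$, hence $\dot X=0$, and then

$$\dot K_1=-(I+B_1^\top\bar X_1B_1)^{-1}b\,x^\top\bar X_1F_1 .$$

So the curve is sensitive.

Lemma 2.1 b), applied to the derivative in $z$, gives $|P_t(\theta_z)-P_t|\lesssim|z|\rho^t$. The difference $d_t=\hat x_t(\theta_z)-\hat x_t$ satisfies

$$d_{t+1}=\Phi_t(\theta_z)d_t+A_{q_t}(z)\big(L_t(\theta_z)-L_t\big)e_t+z\,\mathbf 1\{q_t=1\}\,H(u_t-u_t^{\theta_0}).$$

Hence $\sum_{t<N}\mathbb E_{\theta_0}\mathrm{KL}_t(\theta_z)\lesssim z^2(1+\mathcal D_N(\theta_0))\lesssim z^2\sqrt N$. Take $z=c'N^{-1/4}$ with small $c'$, and sum (17) over $t$. This gives $\mathcal D_N(\theta_0)+\mathcal D_N(\theta_z)\gtrsim\sqrt N$. ∎

## Appendix

### A. Proof of Lemma 2.1

Contraction of the Riccati recursion is classical [21]. We need it for complex parameters as well.

Fix $\theta\in\mathcal K$. From $W\preceq P_{t+1}\preceq A_{q_t}P_tA_{q_t}^\top+W$ and stability, $P_t$ and $P_t^{-1}$ are uniformly bounded. The identity

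$$P_{t+1}=\Phi_tP_t\Phi_t^\top+A_{q_t}L_tVL_t^\top A_{q_t}^\top+W$$

gives $\Phi_tP_t\Phi_t^\top\preceq\rho_0^2P_{t+1}$ with a uniform $\rho_0<1$. Thus $P_{t+1}^{-1/2}\Phi_tP_t^{1/2}$ has operator norm at most $\rho_0$.

For complex $\vartheta$ near $\theta$, let $\delta_t=|P_t^{-1/2}(P_t(\vartheta)-P_t)P_t^{-1/2}|$. As long as $\delta_t$ is small, (2) gives

$$\delta_{t+1}\le\rho_0^2\delta_t+c\big(\delta_t^2+|\vartheta-\theta|\big).$$

By induction, $\delta_t\lesssim|\vartheta-\theta|$ on a complex ball of fixed radius. After shrinking the ball, all inverses in the filter exist and are bounded, and $P_{t+1}^{-1/2}\Phi_t(\vartheta)P_t^{1/2}$ has operator norm at most $\rho=(1+\rho_0)/2$. This proves holomorphy and a).

Iterating (2) along $w$ proves b). Unrolling $\hat x_{t+1}=\Phi_t\hat x_t+A_{q_t}L_ty_t+B_{q_t}u_t$ proves c). ∎

### B. Proof of Lemma 2.2

Each requirement in (R1)–(R3) says that at least one member of a family of analytic functions on the connected set $\Theta$ is nonzero. It is therefore open, and it holds almost everywhere once it holds somewhere. The requirements in (R1) are given by nonzero polynomials, and (R3) holds somewhere by definition. It remains to find a system satisfying (R2).

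Let $A_1=\operatorname{diag}(s_1,\dots,s_n)$ with $s_i\in(0,1)$ and the products $s_is_j$, $i\le j$, all distinct. Let $A_q=A_1/2$ for $q\ge2$. Choose $W$ and $C$ so that $W$ and $C^\top C$ have no zero entries, and put $V=I/\tau$.

As $\tau\to0$, the map $\mathcal R_q$ tends to the affine contraction $P\mapsto A_qPA_q+W$, so $P_\omega$ tends to the corresponding limit for these maps. Also $\tau\Gamma_w\to I$, so $G_w/\tau\to\mathcal O_w^\top\mathcal O_w$. Richness is unchanged by scaling, is witnessed by finitely many points, and survives small perturbations of them. So it suffices to show that the two limit sets are rich.

Each limit set is nonempty and is mapped into itself by $f_q(P)=A_qPA_q+H$ for $q=1,2$, where $H=W$ or $H=C^\top C$. Let $\mathcal I$ be the space of polynomials of degree at most $2n^2$ that vanish on it. Composition with $f_q$ maps $\mathcal I$ injectively into itself, hence bijectively. So $\mathcal I$ is invariant under the group generated by $f_1$ and $f_2$.

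This group contains $f_1f_2(f_2f_1)^{-1}$, which is the translation by $\frac34A_1HA_1$. Conjugating by powers of $f_1$ gives the translations by $\frac34A_1^kHA_1^k$ for all $k\ge1$. These matrices span $\mathbb S^n$ by the Vandermonde determinant. Every element of $\mathcal I$ therefore vanishes on a translate of a full lattice, and $\mathcal I=0$. ∎

### C. Proof of Lemma 2.3

We may assume that the inputs are square integrable, since otherwise both $\mathrm{Reg}_N$ and $\mathcal D_N$ are infinite. Put $c_t=\mathbb E(|y_t|^2+|u_t|^2)$ and $h_t=\mathbb E[\hat x_t^\top X_{q_t}\hat x_t]$. Completing the square with (4) gives

$$c_t+h_{t+1}-h_t=a'_t+g_t, \tag{18}$$

where

$$a'_t=\mathbb E\big[(u_t-u_t^\theta)^\top(I+B_{q_t}^\top\bar X_{q_t}B_{q_t})(u_t-u_t^\theta)\big],\qquad g_t=\mathbb E\operatorname{tr}\big[S_t+(X_{q_t}-C^\top C)L_tS_tL_t^\top\big],$$

with the trace applied to each summand. Thus $a_t\le a'_t\lesssim a_t$, while $g_t$ is bounded and independent of the policy. Since $h_0=0\le h_N$,

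$$\mathcal J_N\le\sum_{t<N}g_t+O(\mathcal D_N). \tag{19}$$

By Lemma 2.1 c), $h_t\lesssim\mathbb EZ_t^2\lesssim1+\sum_{s<t}\rho^{t-s}c_s$. Together with (19), this proves the second assertion. It also shows that, for a fixed $\nu<1$ close enough to one,

$$(1-\nu)\sum_{t\le N}\nu^{N-t}h_t\le O(1)+\sum_{t<N}\nu^{N-t}c_t .$$

Multiply (18) by $1-\nu^{N-t}$, sum by parts and insert this bound. The result is

$$\mathcal J_N\ge\sum_{t<N}g_t+(1-\nu)\mathcal D_N-O(1). \tag{20}$$

The policy $u_t=u_t^\theta$ has $\mathcal D_N=0$. So (19) and (20) give $\inf_\pi\mathcal J_N=\sum_{t<N}g_t+O(1)$, and the first assertion follows. ∎
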